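# How fast can the smoothing parameter grow in finite min–max–min problems?

Claude

*Autonomous unpublished manuscript*

**Abstract** Tsoukalas, Parpas and Rustem solve finite min–max–min problems by Armijo gradient steps on a smooth approximation, and state that bounded iterates converge to a stationary point for any increasing parameters $\epsilon_k\to\infty$. We show that this is false and determine the admissible growth. For nondecreasing $\epsilon_k\to\infty$ and any Armijo constants, limit points are guaranteed to be stationary if and only if $\sum_k1/\epsilon_k=\infty$. Necessity holds already for the maximum of eight linear functions of three variables, with a starting point that depends on the sequence. On the same problem the linear update can need exponentially many iterations. A second example, with continuously differentiable data, has an open set of starting points on which every rule fails, adaptive or not, if it keeps $\epsilon_k$ above a given nondecreasing sequence with summable reciprocals.

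## 1 Introduction

We study the choice of smoothing parameters for the problem

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x)=\max_{i\in I}\min_{j\in J}f_{i,j}(x).$$

Throughout, $I$ and $J$ have finite sizes $M_I$ and $M_J$, and the data $f_{i,j}$ are $C^1$ with bounded gradients.

Tsoukalas, Parpas and Rustem [1] replace $\Phi$ by

$$\Phi_\epsilon(x)=\frac1\epsilon\ln\left(\sum_{i\in I}\frac1{\sum_{j\in J}\exp(-\epsilon f_{i,j}(x))}\right)+\frac{\ln M_J}{\epsilon},$$

and alternate one Armijo gradient step with one update of $\epsilon$. The earlier methods [2,3] increase $\epsilon$ only when a test indicates approximate stationarity. Proposition 3.3 of [1] dispenses with the test. It asserts that bounded iterates converge to a stationary point under any increasing update with $\epsilon_k\to\infty$. The final limit in its proof needs equicontinuity of the gradients $\nabla\Phi_{\epsilon_k}$, which fails at a kink of $\Phi$. We determine how much of this freedom can be kept.

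The answer is the condition $\sum_k1/\epsilon_k=\infty$. Such sequences are standard in variable smoothing [4,5], and our proof of sufficiency uses familiar arguments. Our contribution is necessity. It would be obvious for step-sizes fixed in advance at $O(1/\epsilon_k)$. Armijo's rule, however, tries a full step at every iteration and can accept it however large $\epsilon_k$ is. For $\Phi(t,y)=-t+|y|$ it does so whenever $\epsilon_k|y|$ is small enough. A counterexample has to avoid the bottom of the smoothed valley at all late iterations, even for a sequence as slow as $\epsilon_k\sim k\ln^2k$.

The closest earlier examples concern steepest descent without smoothing. Wolfe [6] showed that it can converge to a nonstationary point under exact line search. Asl and Overton [7] proved this for Armijo–Wolfe searches on a function with a single kink. Neither result says how much smoothing prevents the failure. Recent work on variable smoothing [8,9] addresses the separate question of convergence of the whole sequence. We borrow two devices: the interval covering argument of one-dimensional dynamics [10], and the placing of small bumps along an intended orbit, as in [11].

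In Sect. 2 we recall the algorithm and prove sufficiency. In Sect. 3 we give a convex piecewise affine problem on which $N$ iterations may gain only $O(\sum_{k<N}1/\epsilon_k)$. In Sect. 4 we treat adaptive updates and open sets of starting points, and state the resulting characterization. In Sect. 5 we work out the bound for the constants used in [1].

## 2 Steepest descent on the smoothed function

Let $\Phi_i=\min_jf_{i,j}$. A pair $(i,j)$ is *active* at $x$ if $f_{i,j}(x)=\Phi_i(x)=\Phi(x)$. The point $x$ is *stationary* if $0$ is a convex combination of the gradients $\nabla f_{i,j}(x)$ of its active pairs. This is the optimality condition of [1, Theorem 3.1], taken from [12].

By [1, Propositions 2.1, 2.2 and 2.4], $\Phi_\epsilon(x)$ is nonincreasing in $\epsilon$, and

$$\Phi\le\Phi_\epsilon\le\Phi+\ln(M_IM_J)/\epsilon .$$

With $Z_i=\sum_j\exp(-\epsilon f_{i,j})$ we have

$$\nabla\Phi_\epsilon=\sum_{i,j}\mu_{i,j}^\epsilon\nabla f_{i,j},\qquad 
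\mu^\epsilon_{i,j}=\frac{\exp(-\epsilon f_{i,j})}{Z_i}\cdot\frac{Z_i^{-1}}{\sum_{i'}Z_{i'}^{-1}}. \tag{1}$$

The weights sum to one. Bounding the two factors separately gives

$$\mu^\epsilon_{i,j}\le M_J\exp\big(-\epsilon(f_{i,j}-\Phi_i)-\epsilon(\Phi-\Phi_i)\big). \tag{2}$$

Fix $\sigma,\beta\in(0,1)$ and $s>0$, and write $s_l=s\beta^l$ for $l\ge0$.

**Algorithm 1** ([1]) Given $x_0$, repeat for $k=0,1,\dots$

1. Let $g_k=\nabla\Phi_{\epsilon_k}(x_k)$.
2. Let $\alpha_k$ be the largest $\alpha\in\{s_0,s_1,\dots\}$ with
$$\Phi_{\epsilon_k}(x_k-\alpha g_k)-\Phi_{\epsilon_k}(x_k)+\sigma\alpha\|g_k\|^2\le0. \tag{3}$$
3. Let $x_{k+1}=x_k-\alpha_kg_k$ and choose $\epsilon_{k+1}$.

A *schedule* is a positive nondecreasing sequence $\epsilon_k\to\infty$. For a schedule, the values $V_k=\Phi_{\epsilon_k}(x_k)$ satisfy

$$V_k-V_{k+1}\ge\sigma\alpha_k\|g_k\|^2=\sigma\|g_k\|\,\|x_{k+1}-x_k\|. \tag{4}$$

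If $\hat x$ is a limit point of the iterates, then $V_k\downarrow\Phi(\hat x)$.

**Proposition 2.1** *If the schedule satisfies $\sum_k1/\epsilon_k=\infty$, every limit point of $\{x_k\}$ is stationary.*

*Proof* Suppose that a limit point $\hat x$ is not stationary. By (2), the weights of pairs inactive at $\hat x$ tend to zero uniformly near $\hat x$. Hence there are $r,\rho>0$ such that $\|\nabla\Phi_{\epsilon_k}\|\ge\rho$ on the ball $B(\hat x,r)$ for all large $k$.

Choose a large $k_1$ with $\|x_{k_1}-\hat x\|<r/2$ and $V_{k_1}-\Phi(\hat x)<\sigma\rho r/2$. By (4) and induction, the subsequent path has length less than $r/2$ and stays in the ball.

Let $G$ bound the gradients of the data, and let $\omega$ be their common modulus of continuity on $B(\hat x,2r)$. If $\|x'-x_k\|\le c/\epsilon_k$, then by (1) the weights at $x'$ and $x_k$ differ by factors of at most $e^{4cG}$. For a small fixed $c>0$ and all large $k$, it follows that

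$$\|\nabla\Phi_{\epsilon_k}(x')-g_k\|\le G(e^{4cG}-1)+\omega(c/\epsilon_k)\le(1-\sigma)\rho .$$

Thus every $\alpha\le c/(G\epsilon_k)$ satisfies (3), and $\alpha_k\ge\beta c/(G\epsilon_k)$ for large $k$. Summing (4) gives $\sum_k1/\epsilon_k<\infty$, a contradiction. □

For affine data we can also recover convergence of the whole sequence.

**Proposition 2.2** *If the data are affine, the schedule satisfies $\epsilon_k/\ln k\to\infty$, and $\{x_k\}$ is bounded, then $\{x_k\}$ converges.*

*Proof* By (4) and $\alpha_k\le s$, we have $x_{k+1}-x_k\to0$. Choose a limit point $\hat x$ with the fewest active pairs, and let $P$ be the orthogonal projection onto the span of their gradients. Choose a closed ball $U$ of radius $r$ about $\hat x$ on which all other pairs are inactive.

Every limit point $x\in U$ has the same active pairs and the same value of $\Phi$ as $\hat x$, so $P(x-\hat x)=0$. Hence $P(x_k-\hat x)\to0$ along the iterates in $U$. For these iterates, (2) gives

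$$\|(\mathrm{Id}-P)(x_{k+1}-x_k)\|\le Ke^{-c\epsilon_k}$$

with constants $K,c>0$. The right side is summable.

Given $0<\gamma<r/6$, choose $k_1$ with $\|x_{k_1}-\hat x\|<\gamma$ and $\sum_{k\ge k_1}Ke^{-c\epsilon_k}<\gamma$. Take it so large that all subsequent steps are shorter than $r/2$, and all subsequent iterates in $U$ satisfy $\|P(x_k-\hat x)\|<\gamma$. Induction gives $\|x_k-\hat x\|<3\gamma$ for all $k\ge k_1$. □

We shall use a scaling property. Multiplying the data by $\kappa>0$ gives $(\kappa\Phi)_\epsilon=\kappa\Phi_{\kappa\epsilon}$. Therefore

$$\text{Algorithm 1 has the same iterates for }(\kappa\Phi,\ s,\ \epsilon_k)\text{ and }(\Phi,\ \kappa s,\ \kappa\epsilon_k). \tag{5}$$

## 3 A piecewise affine lower bound

Choose positive constants with

$$a^2\ge\frac8{1-\sigma},\qquad C\ge\frac{2a^2+5}{1-\beta},\qquad R\ge\frac4{1-\beta},\qquad \tanh^2\tau=\frac{1+\sigma}2,$$

and put $\delta=1/R$ and $B=\tau+a^2R/\beta$. Consider

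$$F(t,y,w)=a|t|+\varphi(y)+\varphi(w),\qquad \varphi(y)=\max\{y,-Cy\}.$$

We write $F$ as the maximum of its eight linear pieces, so $M_I=8$ and $M_J=1$. It is convex and coercive, and its only stationary point is the minimizer $0$. Its smoothing separates:

$$F_\epsilon=\psi_\epsilon(t)+\varphi_\epsilon(y)+\varphi_\epsilon(w),$$

where $\varphi\le\varphi_\epsilon\le\varphi+1/\epsilon$ and

$$\psi_\epsilon'(t)=a\tanh(\epsilon at),\qquad \varphi_\epsilon'(y)=1-\frac{1+C}{1+e^{(1+C)\epsilon y}}.$$

The coordinates $y$ and $w$ will take turns. One leaves the kink while the other returns to it, and the returning coordinate blocks every longer step. We first construct this motion with prescribed step-sizes.

**Lemma 3.1** *Let $\{\epsilon_k\}$ be a schedule and $\{\bar\alpha_k\}$ a nonincreasing sequence with $\bar\alpha_k\epsilon_k\ge R$. Set*

$$T_k(y)=y-\bar\alpha_k\varphi'_{\epsilon_k}(y),\qquad L_k=[0,1/\epsilon_k],\qquad H_k=[(1-\delta)\bar\alpha_k,(1+\delta)\bar\alpha_k].$$

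*Then $1-\delta\le\varphi'_{\epsilon_k}\le1$ on $H_k$. Moreover, there are orbits $y_{k+1}=T_k(y_k)$ and $w_{k+1}=T_k(w_k)$ such that $(y_k,w_k)$ lies in $H_k\times L_k$ for even $k$ and in $L_k\times H_k$ for odd $k$.*

*Proof* Since $e^z\ge2z$, we have

$$0\le1-\varphi'_\epsilon(y)\le\frac1{2\epsilon y}\qquad(y>0).$$

On $H_k$ we have $\epsilon_ky\ge R/2$, which proves the first claim. It follows that

$$T_k((1-\delta)\bar\alpha_k)\le0,\qquad T_k((1+\delta)\bar\alpha_k)\ge\delta\bar\alpha_k\ge1/\epsilon_{k+1}.$$

Also $\varphi_\epsilon'(0)=(1-C)/2\le-2$ and $\varphi_\epsilon'(1/\epsilon)\ge1/2$, so

$$T_k(0)\ge2\bar\alpha_k,\qquad T_k(1/\epsilon_k)\le0 .$$

By continuity, $T_k(H_k)\supset L_{k+1}$ and $T_k(L_k)\supset H_{k+1}$.

Taking preimages shows that, for either alternating pattern, the initial points that follow it for $N$ steps form a nonempty compact set. These sets decrease with $N$ and so have a common point. □

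**Proposition 3.2** *Let $\Phi=\kappa F$ with $\kappa>0$. For every schedule with $\kappa^2s\epsilon_0\ge R$ and every $D>0$, there is a starting point with $\Phi(x_0)\le D+B/\epsilon_0$ such that*

$$\Phi(x_N)\ge D-B\sum_{k<N}\frac1{\epsilon_k}\qquad\text{for all }N. \tag{6}$$

*If $B\sum_k1/\epsilon_k<D$, the iterates converge to a nonstationary point.*

*Proof* By (5), with $D/\kappa$ in place of $D$, we may assume $\kappa=1$. Let $\bar\alpha_k$ be the smallest $s_l$ that is at least $R/\epsilon_k$. This sequence is nonincreasing, and $\bar\alpha_k<R/(\beta\epsilon_k)$. Take $y_0,w_0$ from Lemma 3.1 and define $t_0$ by $at_0=D+\tau/\epsilon_0$. Then

$$F(x_0)\le at_0+2\bar\alpha_0\le D+B/\epsilon_0.$$

We prove by induction that $\alpha_k=\bar\alpha_k$ as long as $a^2\sum_{i\le k}\bar\alpha_i\le D$. Write $\alpha=\bar\alpha_k$ and $\epsilon=\epsilon_k$, and note that $1/\epsilon\le\delta\alpha$ and $\delta\le1/4$. By symmetry assume $y_k\in H_k$ and $w_k\in L_k$.

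*The step $\alpha$ is accepted.* Since $\psi_\epsilon'\le a$, we have $at\ge\tau/\epsilon_0$ along this step. Hence $a\tanh\tau\le\psi'_\epsilon\le a$ there. The coordinate $t$ therefore contributes at most

$$-\alpha a^2\tanh^2\tau+\sigma\alpha a^2\le-4\alpha$$

to the left side of (3).

The sum $\varphi_\epsilon(y)+\varphi_\epsilon(w)$ is at least $(1-\delta)\alpha$ before the step and at most $(1+4\delta)\alpha$ after it. Also $|\varphi'_\epsilon(y_k)|\le1$ and

$$|\varphi'_\epsilon(w_k)|=|w_{k+1}-w_k|/\alpha\le5/4.$$

The coordinates $y,w$ thus contribute at most $(5/4+1+25/16)\alpha<4\alpha$, and (3) holds.

*Every step $\gamma\ge\alpha/\beta$ is rejected.* We have

$$y_k-\gamma\varphi'_\epsilon(y_k)\le(1+\delta)\beta\gamma-(1-\delta)\gamma\le-\frac{1-\beta}2\gamma .$$

At the trial point, $\varphi_\epsilon(y)+\varphi_\epsilon(w)$ is therefore at least $(a^2+5/2)\gamma$. At $x_k$ it is at most $(1+4\delta)\alpha\le2\gamma$. The term $\psi_\epsilon$ falls by at most $a^2\gamma$. Thus $F_\epsilon$ increases and (3) fails. This completes the induction.

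Whenever the right side of (6) is positive, we obtain

$$F(x_N)\ge at_N\ge D-a^2\sum_{k<N}\bar\alpha_k\ge D-B\sum_{k<N}1/\epsilon_k.$$

Otherwise (6) follows from $F\ge0$. If $B\sum_k1/\epsilon_k<D$, the induction never ends, and $x_k\to(t_\infty,0,0)$ with $t_\infty>0$. □

For the linear update $\epsilon_{k+1}=\epsilon_k+\gamma$ suggested in [1], the sum in (6) is at most $1/\epsilon_0+(1+\ln N)/\gamma$. This update satisfies Propositions 2.1 and 2.2. Nevertheless, from the above starting point, reaching $\Phi(x_N)\le D/2$ requires

$$N\ge\exp\left(\frac{\gamma D}{2B}-\frac\gamma{\epsilon_0}-1\right).$$

## 4 A lower bound for adaptive updates

The starting point in Proposition 3.2 is tuned to the whole schedule. This leaves open whether a random start, or a well chosen adaptive update, permits faster growth. For general $C^1$ data, neither does.

**Proposition 4.1** *Let $\{\underline\epsilon_k\}$ be a schedule with $\sum_k1/\underline\epsilon_k<\infty$. There are data on $\mathbb R^2$ with $M_I=2$ and $M_J=1$, a nonempty open set $U$, and a nonstationary point $\hat x$ with the following property. For every $x_0\in U$ and every choice of parameters $\epsilon_k\ge\underline\epsilon_k$, Algorithm 1 converges to $\hat x$.*

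*Proof* We start from a function on which Armijo's test has a tie at every scale. A small perturbation then decides the ties and attracts the iterates to the intended orbit.

*The unperturbed function.* In this proof let

$$\nu=\frac{1-\beta}{1+\beta},\qquad a=\sqrt{\frac{\sigma+\nu}{1-\sigma}},\qquad d_j=\frac{s_j}{1+\beta},\qquad p_j=(-1)^jd_j .$$

Consider $-at+|y|$ on the line $y=p_j$, where its gradient is $(-a,(-1)^j)$. The step $s_j$ leads inward to the line $y=p_{j+1}$. For $j\ge1$, the step $s_{j-1}$ leads outward to $y=p_{j-1}$. For $\alpha\ge s_j$, the left side of (3) for this function, divided by $\alpha$, is

$$E_0(\alpha)=1-\nu-2d_j/\alpha.$$

In particular,

$$E_0(s_j)=-2\nu,\qquad E_0(s_{j-1})=0,\qquad E_0(s_i)\ge2\beta\nu\quad(i\le j-2). \tag{7}$$

*The scales.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\nu/4,\nu/4]$ and vanishes outside $[-\nu/2,\nu/2]$. Fix a smooth $\theta:\mathbb R\to[-1,1]$ that equals $-1$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Below, $c>0$ and all constants in $O(\cdot)$ depend only on $\sigma,\beta,\chi,\theta$. Let $\eta_0>0$ be sufficiently small in terms of these. By (5) we may assume

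$$\underline\epsilon_0\ge\eta_0^{-4}/d_0. \tag{8}$$

Let $Q(r)$ be the number of indices $k$ with $\underline\epsilon_k<r$. For every $K>0$, exchanging the order of summation gives

$$\sum_l d_l\,Q(K/d_{l+1})\le\frac K{\beta(1-\beta)}\sum_k\frac1{\underline\epsilon_k}<\infty .$$

Hence the numbers

$$N_l(\eta)=\eta^{-2}\big(1+Q(16\eta^{-4}/d_{l+1})\big)$$

satisfy $\sum_ls_lN_l(\eta)<\infty$ for each fixed $\eta>0$. Choose integers $0=l_0<l_1<\cdots$ such that

$$\sum_{l\ge l_m}s_lN_l(2^{-m}\eta_0)\le2^{-m}\qquad(m\ge1).$$

Put $\eta_l=2^{-m}\eta_0$ for $l_m\le l<l_{m+1}$, and $N_l=N_l(\eta_l)$. Then

$$\eta_l\to0,\qquad \eta_l/2\le\eta_{l+1}\le\eta_l,\qquad \xi_l:=\sum_{i<l}s_iN_i\ \uparrow\ \xi_\infty<\infty .$$

*The data.* Define

$$b(t,y)=\sum_{j\ge0}\eta_jd_j\,\chi(u_j)\left(\theta_j(t)+\frac{u_j^2}2\right),\qquad u_j=\frac{y-p_j}{d_j},\qquad \theta_j(t)=\theta\Big(\frac{t-\xi_j}{s_jN_j}\Big).$$

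The terms have disjoint supports, none of which meets $y=0$. The $j$th term is $O(\eta_jd_j)$, its gradient is $O(\eta_j)$, and its $t$-derivative is $O(\eta_j^3)$. The series and its gradient therefore converge uniformly. Thus $b$ is $C^1$, with $\nabla b=O(\eta_0)$ everywhere and $\nabla b=0$ on $y=0$.

Take the two functions $f_\pm(t,y)=-at\pm y+b(t,y)$. Their gradients at $\hat x=(\xi_\infty,0)$ are $(-a,\pm1)$, so $\hat x$ is not stationary. We have

$$\Phi_\epsilon=-at+|y|+b(t,y)+r_\epsilon(y),\qquad r_\epsilon(y)=\epsilon^{-1}\ln(1+e^{-2\epsilon|y|}),$$

where $0\le r_\epsilon\le1/\epsilon$, and $|r_\epsilon'(y)|\le1/(\epsilon|y|)$ for $y\ne0$. Let

$$U=\{(t,y):\ 0<t<s,\ |y-p_0|<\eta_0^2d_0\}.$$

An iterate is in *stage* $l$ if $\xi_l\le t_k<\xi_{l+1}$. We prove by induction that each iterate lies in some stage $l$ and satisfies, for some $j\ge0$,

$$y_k=p_j+e,\qquad |j-l|\le3,\qquad |e|\le\eta_l^2d_l,\qquad \epsilon_k\ge\eta_l^{-4}/d_l. \tag{9}$$

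This holds at $k=0$ with $j=l=0$. Assume it up to iteration $k$, and write $\eta=\eta_l$ and $d=d_l$.

*The line search.* Since $\chi=1$ near $e/d_j$, we have

$$g_k=\big(-a+O(\eta^3),\ (-1)^j+\eta_je/d_j+O(\eta^4)\big). \tag{10}$$

Let $E(\alpha)$ be the left side of (3) divided by $\alpha$. The Lipschitz bound on $b$, the bound on $r_\epsilon$, (9) and (10) give $E(\alpha)=E_0(\alpha)+O(\eta_0)$, uniformly for $\alpha\ge s_j$. By (7), the chosen step is $s_j$ or, if $j\ge1$, possibly $s_{j-1}$.

Either step increases $t$ by an amount between $cs_l$ and $O(s_l)$. Stage $l+1$ has length at least $\beta s_l\eta_0^{-2}$. Both trial points therefore lie in stage $l$ or $l+1$.

For $j\ge1$, the outward trial point is $(t'',p_{j-1}+O(\eta^2d))$. Since $E_0(s_{j-1})=0$,

$$E(s_{j-1})=\frac{\eta_{j-1}d_{j-1}\theta_{j-1}(t'')-\eta_jd_j\theta_j(t_k)}{s_{j-1}}+O(\eta^2).$$

If $\theta_{j-1}(t'')=\pm1$, the fraction has the same sign and has modulus at least $\nu\eta_{j-1}\ge\nu\eta/4$. Thus the outward step is accepted if $t''\le\xi_{j-1}$ and rejected if $t''\ge\xi_j$.

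*The new line.* Let $l'\in\{l,l+1\}$ be the new stage and $j'$ the index of the new line.

- After an outward step, $t''<\xi_j$. Hence $l'\le j'=j-1\le l+2$.
- After an inward step, either $j=0$ or $\xi_{j-1}<t''<\xi_{l+2}$. Hence $l-2\le j'=j+1\le l+3$.

In both cases $|j'-l'|\le3$.

*The new error.* By (10), $e'=y_{k+1}-p_{j'}$ equals $(1-\alpha_k\eta_j/d_j)e+O(\eta^4d)$. Since $1\le\alpha_k/d_j\le2/\beta$ and $\eta/8\le\eta_j\le\eta_0$,

$$|e'|\le(1-\eta/8)|e|+O(\eta^4d). \tag{11}$$

This preserves $|e|\le\eta^2d$ within a stage.

Stage $l$ is entered within $O(s_l)$ of its left end, so crossing it takes at least $cN_l\ge c\eta^{-2}$ iterations. Iterating (11), the error on entering stage $l+1$ is at most

$$\exp(-c/(8\eta))\,\eta^2d+O(\eta^3d)\le\beta\eta^2d/4\le\eta_{l+1}^2d_{l+1}.$$

*The new parameter.* Every iterate in stage $l+1$ has index at least

$$cN_l\ge Q(16\eta_l^{-4}/d_{l+1})\ge Q(\eta_{l+1}^{-4}/d_{l+1}).$$

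As $\underline\epsilon_k$ is nondecreasing, the last inequality of (9) holds throughout that stage. In stage $0$ it follows from (8). This completes the induction.

Each stage is crossed in finitely many steps. Therefore $t_k\to\xi_\infty$ and, by (9), $y_k\to0$. □

The rule used in the experiments of [1] doubles $\epsilon_k$ whenever $\|g_k\|\le0.5$. It also fails on an open set, provided $\epsilon_0$ is sufficiently large. Indeed, the gradients of $f_\pm$ have a bound $G$ that does not depend on $s$ or on the schedule. For the data $\kappa f_\pm$ with $\kappa=1/(2G)$, the rule doubles at every iteration. By (5), the construction with initial step $\kappa s$ and $\underline\epsilon_k=2^k\kappa\epsilon_0$ applies once $\epsilon_0$ is large enough for (8).

We can now state the characterization.

**Theorem 4.2** *For any $\sigma,\beta\in(0,1)$, any $s>0$ and any schedule, the following are equivalent.*

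*(a) $\sum_k1/\epsilon_k=\infty$.*

*(b) For all data and all starting points, every limit point of Algorithm 1 is stationary.*

*(c) For all linear data with $n=3$, $M_I=8$, $M_J=1$ and all starting points, every limit point is stationary.*

*(d) For all data and Lebesgue almost every starting point, every limit point is stationary.*

*If $\epsilon_k/\ln k\to\infty$, they are also equivalent to:*

*(e) For all affine data, every bounded sequence of iterates converges to a stationary point.*

*Proof* Proposition 2.1 shows that (a) implies (b), and hence (c) and (d). With Proposition 2.2 it also gives (e). If (a) fails, Proposition 3.2 with $\kappa$ and $D$ large refutes (b), (c) and (e), and Proposition 4.1 refutes (d). □

We do not know whether the data in (d) can be restricted to affine functions.

## 5 Worked example

*Example 1* Take the constants $\sigma=0.01$, $\beta=0.5$, $s=1$ and $\epsilon_0=0.02$ of [1, Sect. 4]. In Sect. 3 we may choose $a=3$, $C=46$, $R=8$ and $\kappa=20$. Then $\tau<1$, $B<145$, and

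$$\Phi(t,y,w)=60|t|+\max\{20y,-920y\}+\max\{20w,-920w\},$$

with minimum value $0$. For $D=15000$, the starting point of Proposition 3.2 has norm less than $252$.

For $\epsilon_k=0.02(k+1)^2$ we have $\sum_k1/\epsilon_k=50\pi^2/6$. The iterates from the corresponding starting point converge to a nonstationary point with $\Phi>3000$.

For the admissible schedule $\epsilon_k=0.02+k$ and its corresponding starting point, (6) gives

$$\Phi(x_N)\ge15000-145(51+\ln N)>1000\qquad\text{for }1\le N\le10^{19}.$$

Both statements are consequences of (6) and refer to exact arithmetic.
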